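\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\renewcommand{\P}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{A One-Step Recursion for the Goodput of Packet Skipping and Network Coding in an $M/M/1/2$ Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the goodput formula of Aoun, Beekhuizen, Argyriou, Denteneer and van der Stok. The formula concerns a non-preemptive server with Poisson arrivals, exponential service times and one overwrite buffer position, in which packets have a fixed relative deadline and are skipped when their remaining time falls to a threshold. We show that the probability $b_n$ that the $n$th packet finds the server busy satisfies $b_{n+1}=a+aqb_n$, where $a$ and $q$ are elementary probabilities. This identity replaces the analysis of cycles, busy periods and buffer clearance periods in the original proof. We then apply the same argument to opportunistic coding of two independent Poisson flows with a common relative deadline, where two equations take the place of nine. Finally, we treat coding and skipping together and identify a term that the original expression for that case omits.
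\end{abstract}

\end{frontmatter}

\section{Introduction}

A node that forwards real-time data is judged by its goodput, the rate at which it delivers packets before their deadlines. Transmitting a packet that is about to expire can lower this rate, because it holds up a fresher one. Aoun et al.~\cite{aoun} quantified the effect for an $M/M/1/2$ queue in which each arrival overwrites the waiting packet and all packets have the same relative deadline. Their main result \cite[Theorem~1]{aoun} is an exact formula for the goodput when a waiting packet is dropped once the time left to its deadline reaches a threshold~$\theta$.

Nearly all the work in their proof goes into the probability that an arrival finds the system empty. They convert it to a time average by the PASTA property, and then to a ratio of mean cycle lengths by renewal theory. One fixed-point equation expresses the mean busy period through the mean time needed to clear the buffer. A second, made up of three integrals, determines that mean.

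In this paper we prove the same theorem, for all parameter values, without computing the length of any period. A packet that finds the server busy erases the previous content of the buffer, and with it the previous deadline. The only relevant fact about the past is therefore whether the server is busy. The next packet finds the server busy if it arrives during the current service, or during the service of the packet just stored. Adding these two probabilities gives a scalar recursion, whose fixed point is the required formula. The argument needs only the memorylessness of the exponential distribution, and it also proves convergence to the steady state.

The recursion extends to the two-flow model of~\cite{aoun}, in which a waiting packet can be combined with a packet of the other flow by network coding~\cite{ahlswede}. There it yields all five state probabilities in closed form.

Section~\ref{sec:deadlines} fixes the kind of deadline considered, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the model. The new proof of the main theorem is in Section~\ref{sec:skipping}. Sections~\ref{sec:coding} and~\ref{sec:joint}, on which that proof does not depend, deal with coding and with its combination with skipping. Section~\ref{sec:conclusions} concludes.

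\section{Service Models and Types of Deadlines}\label{sec:deadlines}

We keep the conventions of~\cite{aoun}. A deadline refers to the \emph{end} of service. It is \emph{firm}, meaning that a late packet is worthless but does not affect the value of other packets. Service is \emph{non-preemptive}, so a transmission runs to completion even if its deadline passes on the way. Deadlines thus influence the evolution of the queue only by limiting the time a packet may wait in the buffer.

\section{Related Work}\label{sec:related}

Queues whose customers wait for a limited time go back at least to Barrer~\cite{barrer}. Brandt and Brandt~\cite{brandt} allow state-dependent rates and general patience times. The model and the goodput formula studied here are due to Aoun et al.~\cite{aoun}, and theirs is the only earlier proof of the formula that we know.

Small buffers have since received much attention in work on the age of information. Costa et al.~\cite{costa} analyze the $M/M/1/2$ queue with and without packet replacement. Inoue et al.~\cite{inoue} cover replacement when either the service times or the interarrival times have a general distribution. These models have no deadlines. Kam et al.~\cite{kam} study an $M/M/1/2$ queue with a deadline. Hu et al.~\cite{hu} treat a discrete-time version without replacement. They note that the deadline destroys the Markov property of the queue length, and work with the mean time spent in each state.

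Observing a queue only at arrival instants is the classical embedded-chain method of Kendall~\cite{kendall}. The argument closest to ours is that of Zou et al.~\cite[Section~III]{zou}. For an overwrite buffer with exponential service and no deadline, they use the fact that the server status seen by successive arrivals is a two-state Markov chain. They compute its transition probabilities from the transform of the interarrival time and its derivative. We use the same two states and add two observations. First, the reduction remains exact under a deadline, because every packet that enters the buffer restarts its timer. Second, with Poisson arrivals the deadline enters the recursion through a single factor $q$, which is already a term of the success probability of a stored packet. That success probability is computed below in the same way as in~\cite{aoun}.

\section{System Model}\label{sec:model}

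Packets $1,2,\dots$ arrive at an initially empty system at the points of a Poisson process of rate $\lambda>0$. The lengths of successive services are independent exponential variables of rate $\mu>0$, independent of the arrivals. A packet that finds the server idle starts service at once. Otherwise it takes the single buffer position, and any packet waiting there is lost. When a service ends, the waiting packet, if there is one, starts service.

A packet is \emph{successful} if its service ends at most $d>0$ time units after its arrival. Given a threshold $\theta\in[0,d]$, a waiting packet is dropped when the time left to its deadline reaches $\theta$, that is, when it has waited for
\[
\tau=d-\theta .
\]
We ignore ties between event times, which have probability zero.

Let $L_n$ be the number of packets in the system just before packet $n$ arrives. As in~\cite{aoun}, the goodput is the arrival rate times the steady-state success probability. We write
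\[
\P(L=k)=\lim_{n\to\infty}\P(L_n=k),\qquad
\gamma(\theta)=\lambda\lim_{n\to\infty}\P(\text{packet $n$ is successful}),
\]
and the proofs show that these limits exist.

In the coding model, each packet is independently of type $i\in\{1,2\}$ with probability $\lambda_i/\lambda$, where $\lambda_1+\lambda_2=\lambda$. If an arrival finds an uncoded packet of the other type in the buffer, the two are merged into one coded packet, said to be of type~3. In all other cases the rules above apply, so that a waiting coded packet is overwritten by any arrival. A coded packet counts as one packet and needs one service. The threshold is applied to the later of its two deadlines, while each constituent is successful or not according to its own deadline. Coding without skipping is the case $\theta=0$.

\section{Performance Analysis of Packet Skipping}\label{sec:skipping}

\subsection{Goodput Analysis}

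\begin{thm}[Aoun et al.~\cite{aoun}]\label{thm:main}
In the model without coding, for all $\lambda,\mu,d>0$ and $0\le\theta\le d$,
\begin{equation}\label{eq:gamma}
\begin{split}
\gamma(\theta)={}&\lambda\,\P(L=0)\,(1-e^{-\mu d})\\
&+\lambda\,(1-\P(L=0))\Big[\frac{\mu}{\lambda+\mu}\big(1-e^{-(\lambda+\mu)(d-\theta)}\big)\\
&\hspace{9em}-\frac{\mu e^{-\mu d}}{\lambda}\big(1-e^{-\lambda(d-\theta)}\big)\Big],
\end{split}
\end{equation}
where
\begin{equation}\label{eq:empty}
\P(L=0)=1-\frac{\lambda^2+\lambda\mu}{\mu^2+\lambda\mu e^{-(\lambda+\mu)(d-\theta)}+\lambda^2+\lambda\mu}.
\end{equation}
\end{thm}

\begin{proof}
Just after packet $n$ arrives, some service is in progress (its own if $L_n=0$). Let $R$ be the remaining length of that service, $B$ the length of the following service, and $A$ the time until packet $n+1$ arrives. By memorylessness, $A,R,B$ are exponential with rates $\lambda,\mu,\mu$, and are independent of each other and of $L_n$.

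If $L_n>0$, packet $n$ is alone in the buffer, and it is served exactly on the event $D=\{R<\min(A,\tau)\}$. Put $b_n=\P(L_n>0)$, $a=\P(A<R)=\lambda/(\lambda+\mu)$, and
\[
q=\P(D)=\int_0^\tau\mu e^{-(\lambda+\mu)t}\,dt=\frac{\mu}{\lambda+\mu}\big(1-e^{-(\lambda+\mu)\tau}\big).
\]

Packet $n+1$ finds the server busy if and only if it arrives during the current service, or packet $n$ moves from the buffer to the server and is still being served. This gives the disjoint union
\[
\{L_{n+1}>0\}=\{A<R\}\ \cup\ \big(\{L_n>0\}\cap D\cap\{A-R<B\}\big).
\]
Given $R$ and the event $A>R$, the excess $A-R$ is again exponential with rate $\lambda$, so it is smaller than $B$ with probability $a$. Hence
\begin{equation}\label{eq:rec}
b_{n+1}=a+aq\,b_n .
\end{equation}
Since $0\le aq<1$, the sequence $b_n$ converges to $b=a/(1-aq)$. Multiplying numerator and denominator by $(\lambda+\mu)^2$ gives~\eqref{eq:empty}.

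If $L_n=0$, packet $n$ is successful with probability $\P(R\le d)=1-e^{-\mu d}$. If $L_n>0$, it is successful with probability
\begin{equation}\label{eq:K}
\begin{split}
K=\P(D,\ R+B\le d)&=\int_0^\tau\mu e^{-(\lambda+\mu)t}\big(1-e^{-\mu(d-t)}\big)\,dt\\
&=q-\frac{\mu e^{-\mu d}}{\lambda}\big(1-e^{-\lambda\tau}\big).
\end{split}
\end{equation}
Thus $\gamma(\theta)=\lambda(1-b)(1-e^{-\mu d})+\lambda bK$, which is~\eqref{eq:gamma}.
\end{proof}

\begin{rem}
The proof does not use the initial state, so it applies equally to a stationary system. The identification of $\gamma(\theta)$ with the long-run number of successes per unit time is taken as a definition in~\cite{aoun}, and can be checked as follows. Whatever the past, $L_{n+1}=0$ whenever $A>R+B$, an event of probability $(1-a)^2>0$. The arrivals to an empty system therefore cut the packet sequence into independent, identically distributed blocks of finite mean size. By the strong law of large numbers, the fraction of successful packets converges almost surely to a constant. By bounded convergence, that constant is $\gamma(\theta)/\lambda$.
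\end{rem}

\subsection{Numerical Results}

The recursion also describes the approach to the steady state. From an empty start it gives $b_n=b\,(1-(aq)^{n-1})$, and $aq\le a(1-a)\le1/4$ for all parameter values. For $\lambda=\mu=d=1$ and $\theta=0$, the first five values of $b_n$ are, to four decimals, $0$, $0.5000$, $0.6081$, $0.6314$ and $0.6365$. The limit is $b\approx0.6379$, and the goodput is $\gamma(0)\approx0.3563$.

\section{Performance Analysis of Network Coding}\label{sec:coding}

We now turn to two flows. The threshold is left arbitrary, since this requires no extra work. When $L_n=2$, let $N_n\in\{1,2,3\}$ be the type that packet $n$ finds in the buffer; as before, we drop the index for limiting probabilities. The goodput $\gamma_1$ of the first flow is $\lambda_1$ times the limiting success probability of a type-1 packet.

We keep $q$, $b$, $K$ and $\gamma(\theta)$ from Section~\ref{sec:skipping}. Let $F(t)=1-e^{-\mu t}$ for $t\ge0$ and $F(t)=0$ for $t<0$, and put
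\[
h_i=\frac{\lambda_iq}{\mu},\qquad h=h_1+h_2,\qquad
J=\int_0^\tau\!\!\int_0^\tau\mu e^{-(\lambda+\mu)(u+v)}F(d-u-v)\,du\,dv .
\]
Note that $h\le a<1$.

\begin{thm}\label{thm:coding}
In the coding model of Section~\ref{sec:model}, with $0\le\theta\le d$, the probabilities of $L=0,1,2$ are $1-b$, $b(1-h)$ and $bh$. The probabilities $x_i=\P(L=2,N=i)$ are
\begin{equation}\label{eq:states}
x_1=\frac{bh_1(1-h_2)}{1-h_1h_2},\qquad
x_2=\frac{bh_2(1-h_1)}{1-h_1h_2},\qquad
x_3=bh-x_1-x_2 .
\end{equation}
A type-1 packet is successful with probability $F(d)$ if it finds the system empty, $K$ if it finds a type-2 packet in the buffer, and $K+\lambda_2J$ in each of the other three states. Consequently,
\begin{equation}\label{eq:gamma1}
\gamma_1=\frac{\lambda_1}{\lambda}\,\gamma(\theta)+\lambda_1\lambda_2\,\frac{b\,(1-h_2)}{1-h_1h_2}\,J ,
\end{equation}
and $\gamma_2$ is obtained by exchanging the indices.
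\end{thm}

\begin{proof}
A packet that finds the server busy restarts the buffer timer whether or not it is coded. Coding therefore leaves the sequence $L_n$ unchanged, and $b_n\to b$. In the notation of the previous proof, $L_{n+1}=2$ exactly when $L_n>0$ and $A<\min(R,\tau)$. The latter event has probability $\int_0^\tau\lambda e^{-(\lambda+\mu)t}\,dt=h$, which gives the distribution of~$L$.

Let $x_{i,n}=\P(L_n=2,N_n=i)$. Packet $n+1$ finds a type-1 packet in the buffer exactly when three independent events occur: packet $n$ finds the server busy with no type-2 packet in the buffer, packet $n$ is of type~1, and $A<\min(R,\tau)$. Since $(\lambda_1/\lambda)h=h_1$, this and the symmetric statement give
\begin{equation}\label{eq:rec2}
x_{1,n+1}=h_1(b_n-x_{2,n}),\qquad x_{2,n+1}=h_2(b_n-x_{1,n}).
\end{equation}
Hence $x_{1,n+2}=h_1(b_{n+1}-h_2b_n)+h_1h_2\,x_{1,n}$. The first term tends to $bh_1(1-h_2)$ and $h_1h_2<1$, so $x_{1,n}$ converges to the value in~\eqref{eq:states}. The value of $x_2$ follows by symmetry, and that of $x_3$ by subtraction.

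Now let packet $n$ be of type~1. If it finds the system empty, it is successful with probability $F(d)$. If it finds the server busy, the probability that it enters service before the next arrival and is successful equals $K$, as in~\eqref{eq:K}. It can survive an arrival in the buffer only if it was stored uncoded and that arrival is of type~2, and it cannot survive two. So there is exactly one further way to succeed, available unless packet $n$ found a type-2 packet in the buffer:
\begin{enumerate}
\item The first event is a type-2 arrival, after a time $u<\tau$. This has density $\lambda_2e^{-(\lambda+\mu)u}$.
\item The next event is the end of the current service, after a further time $v<\tau$. This has density $\mu e^{-(\lambda+\mu)v}$.
\item The service of the coded packet takes at most $d-u-v$. This has probability $F(d-u-v)$.
\end{enumerate}
Integrating over $u$ and $v$ gives $\lambda_2J$. Averaging over the state found on arrival, we obtain
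\[
\gamma_1=\lambda_1\big[(1-b)F(d)+bK+(b-x_2)\lambda_2J\big].
\]
This is~\eqref{eq:gamma1}, because $b-x_2=b(1-h_2)/(1-h_1h_2)$.
\end{proof}

\begin{rem}
For $\theta=0$, the substitution $t=u+v$ gives
\[
K+\lambda_2J=\int_0^d\mu e^{-(\lambda+\mu)t}(1+\lambda_2t)F(d-t)\,dt .
\]
The three success probabilities are then those of \cite[Eqs.~(9)--(11)]{aoun}, and~\eqref{eq:gamma1} evaluates the sum over states in \cite[Theorem~2]{aoun}. The two equations~\eqref{eq:rec2} replace the nine equations for mean occupation times used there.
\end{rem}

\section{Joint Coding-Skipping Model}\label{sec:joint}

Theorem~\ref{thm:coding} already covers positive thresholds, so it remains to compare it with \cite[Section~7]{aoun}. For fixed $t=u+v$, the admissible values of $u$ in $J$ form an interval of length $t$ if $t\le\tau$, and of length $2\tau-t$ if $\tau\le t\le2\tau$. Therefore
\begin{equation}\label{eq:split}
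\begin{split}
J={}&\int_0^\tau t\,\mu e^{-(\lambda+\mu)t}F(d-t)\,dt\\
&+\int_\tau^{\min(2\tau,d)}(2\tau-t)\,\mu e^{-(\lambda+\mu)t}F(d-t)\,dt .
\end{split}
\end{equation}
The success probability stated for the joint model in the arXiv version of~\cite{aoun} corresponds to the first integral alone. It counts exactly the successful packets that wait less than $\tau$. Under the rule adopted there, however, a coded packet is kept according to its later deadline, so its older constituent can wait longer than $\tau$ and still be delivered in time. The second integral counts these packets. It vanishes for $\theta=0$ and $\theta=d$, and is positive in between. Theorems~1 and~2 of~\cite{aoun} are not affected.

\section{Conclusions}\label{sec:conclusions}

For the $M/M/1/2$ overwrite queue with a fixed relative deadline, the goodput formula for packet skipping follows from comparing one arrival with the next. The same comparison gives the state probabilities and the goodput when two Poisson flows are coded, with or without a threshold. The argument rests on two features of the model: services are memoryless, and each packet that enters the buffer restarts its only timer. With general service times or several buffer positions, more than the server status would have to be carried from one arrival to the next, and we have not treated those cases.

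\end{document}
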